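# Extension and Interpolation of Strongly Monotone Lipschitz Operators in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

We study the extension of a $\mu$-strongly monotone, $L$-Lipschitz operator from a subset of a real Hilbert space of dimension at least two to the whole space. If $\kappa=L/\mu\ge3$, there is always an extension with condition number at most $\kappa^2+3$. The worst case is at least $\kappa^2$ on a segment, and at least $0.6\kappa^2$ on every closed convex set other than a point or the whole space. For a family of three-point data we determine exactly when the constants can be preserved. The criterion is transcendental. Consequently, for no $0\le\mu<L$ can interpolation by this class be characterized by finitely many polynomial or semidefinite conditions. For finite rational data in unrestricted dimension, the interpolation problem is co-NP-hard. The quadratic law also holds, up to constants depending on the space, in 2-uniformly convex and 2-uniformly smooth Banach spaces.

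## 1. Introduction

In what follows, $H$ is a real Hilbert space of dimension at least two, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$, and $K\subset H$ is nonempty. Let $S:K\to H$ satisfy
$$\langle Sx-Sy,x-y\rangle\ge\mu|x-y|^2,\qquad |Sx-Sy|\le L|x-y|,\qquad \forall x,y\in K. \tag{1}$$
We consider the following extension problem (EP): find $T:H\to H$ with $T|_K=S$ such that
$$\langle Tx-Ty,x-y\rangle\ge\mu'|x-y|^2,\qquad |Tx-Ty|\le L'|x-y|,\qquad \forall x,y\in H, \tag{2}$$
where $(\mu',L')$ equals $(\mu,L)$ or is as good as possible.

If $K$ is closed and convex and $\mu>0$, then (1) is the standard hypothesis for projection methods for variational inequalities, including Verma's two-step method [2]. Wang, Tang, and Zhang [1] carry that method to Banach spaces and add error terms. Their operators are given only on $K$, but the errors in [1, Algorithm 19] can move the iterates out of $K$, and the convergence proof uses the same constants there. In the Hilbert case this presupposes a solution of EP with $(\mu',L')=(\mu,L)$. That particular scheme can be repaired by an additional projection. The question remains for methods designed to save projections, such as [3, 4], which also evaluate the operator outside $K$.

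If $K$ is finite and $(\mu',L')=(\mu,L)$, then EP is the interpolation problem for the class (1). Exact interpolation conditions are what turn the worst-case analysis of an algorithm into a finite semidefinite program [9, 10].

Each inequality in (1), taken alone, can be preserved under extension, by the theorems of Kirszbraun, Valentine, and Minty [5–7]. Ryu, Taylor, Bergeling, and Giselsson [11] showed by a three-point example that the two cannot always be preserved together. Computer-assisted analyses of this class therefore use relaxations [12], and Rubbens, Hendrickx, and Taylor [13] have developed a procedure for strengthening such algebraic conditions. To our knowledge, neither the necessary loss in the constants nor the existence of exact algebraic interpolation conditions had been determined.

In this paper we address both questions.

* For $\mu>0$ and $\kappa=L/\mu\ge3$, the best condition number $L'/\mu'$ that can always be achieved lies between $\kappa^2$ and $\kappa^2+3$. A quadratic loss occurs on every closed convex set other than a point or $H$ (Corollary 9).
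* Exact algebraic interpolation conditions do not exist for any $0\le\mu<L$, even for three points (Theorem 10 and Corollary 11). For example, let $0<\theta\le\pi/5$ and $y\ge0$. The planar map $0\mapsto0$, $e^{\pm i\theta}\mapsto\pm iye^{\pm i\theta}$ is monotone and nonexpansive exactly when $y\le\tan\theta$. It has a monotone nonexpansive extension exactly when $y\le\tanh\theta$.
* When the dimension is part of the input, interpolability of rational data is co-NP-hard (Theorem 12).

Corollary 13 transfers the quadratic law to the Banach spaces of [1].

## 2. Preliminaries

**Definition 1.** We write $\mathcal S_K(\mu,L)$ for the set of maps $S:K\to H$ satisfying (1); here $\mu\le0$ is allowed. The *condition number* of $T:H\to H$ is the infimum of $L'/\mu'$ over all pairs with $\mu'>0$ and $T\in\mathcal S_H(\mu',L')$. For $\kappa>1$, let $\mathcal E_K(\kappa)$ be the supremum, over $S\in\mathcal S_K(1,\kappa)$, of the infimum of the condition numbers of the extensions of $S$ to $H$.

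For $-L<\mu<L$ we put
$$s=\sqrt{L^2-\mu^2},\qquad \tau=\sqrt{\frac{L-\mu}{L+\mu}}=\frac{s}{L+\mu}. \tag{3}$$

**Theorem 2** (see [5–8]). *Let $G:K\to H$.*

*(i) If $G$ is $\sigma$-Lipschitz, then it has a $\sigma$-Lipschitz extension to $H$.*

*(ii) If $G$ is monotone, then there is a nonexpansive $R:H\to H$ such that $R(x+Gx)=x$ for $x\in K$ and*
$$\langle R\zeta-R\zeta',(\zeta-R\zeta)-(\zeta'-R\zeta')\rangle\ge0,\qquad\forall\zeta,\zeta'\in H. \tag{4}$$

The map $R$ is the resolvent of a maximal monotone extension of $G$.

*Remark 3.* If $\mu>0$ and $c=L^2/\mu$, then (1) implies that $S-cI$ is $\sqrt{c^2-L^2}$-Lipschitz. This is the usual contraction estimate for projection methods. Together with Theorem 2(i), it gives an extension with condition number at most $(\kappa+\sqrt{\kappa^2-1})^2$, which is about $4\kappa^2$.

The next lemma combines Minty's argument with the transportation formula of [15].

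**Lemma 4.** *Let $T:H\to H$ be continuous with $T-\mu I$ monotone. Let $\bar x=\sum_j\lambda_jx_j$ be a convex combination, and put*
$$v=\sum_j\lambda_jTx_j-T\bar x,\qquad \varepsilon=\frac12\sum_{j,k}\lambda_j\lambda_k\big(\langle Tx_j-Tx_k,x_j-x_k\rangle-\mu|x_j-x_k|^2\big).$$
*If $\varepsilon=0$, then $v=0$. If $T\in\mathcal S_H(\mu,L)$, then $|v|^2\le4(L-\mu)\varepsilon$.*

*Proof.* Let $A=T-\mu I$ and $y=\bar x+tv$ with $t>0$. Since $v=\sum_j\lambda_jAx_j-A\bar x$,
$$0\le\sum_j\lambda_j\langle Ax_j-Ay,x_j-y\rangle=\varepsilon-t|v|^2+t\langle Ay-A\bar x,v\rangle. \tag{5}$$
If $\varepsilon=0$, divide by $t$ and let $t\to0$. If $T$ is $L$-Lipschitz, the last term in (5) is at most $(L-\mu)t^2|v|^2$, and we optimize over $t$. $\square$

We shall use this lemma together with the elementary inequality
$$4(L'-\mu')(m-\mu')\le m^2\Big(\frac{L'}{\mu'}-1\Big),\qquad 0<\mu'\le L',\quad m\in\mathbb R. \tag{6}$$

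Next we identify a plane in $H$ with $\mathbb C$. A map from a subset of $\mathbb C$ to $\mathbb C$ satisfies (1) if and only if all its complex difference quotients lie in the convex set
$$\Omega=\{z\in\mathbb C:\operatorname{Re}z\ge\mu,\ |z|\le L\}.$$
This is the planar form of the scaled relative graph description in [14].

**Lemma 5.** *Let $z$ be a complex-valued Lipschitz function, either on $[-\pi/2,\pi/2]$ or $2\pi$-periodic on $\mathbb R$. The map $T(\rho e^{i\phi})=z(\phi)\rho e^{i\phi}$, $\rho\ge0$, satisfies (1) on its domain if and only if, for almost every $\phi$, the closed disc with*
$$\text{centre } c=z-\tfrac i2z',\qquad \text{radius } r=\tfrac12|z'| \tag{7}$$
*lies in $\Omega$.*

*Proof.* Suppose that $z$ is differentiable at $\phi$. The derivative of $T$ at $\rho e^{i\phi}$ in the direction $(a+i)e^{i\phi}$, divided by that direction, is
$$z_a=z+\frac{z'}{a+i},\qquad a\in\mathbb R. \tag{8}$$
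In the radial direction the quotient is $z$. These numbers fill the boundary of the disc (7), so the condition is necessary.

Conversely, the domain is convex. Along a segment whose line misses the origin, the difference quotient is an average of such numbers and therefore lies in $\Omega$. The remaining segments follow by continuity. $\square$

**Proposition 6.** *Let $-L<\mu<L$. For $z(\phi)=\mu+is\tanh(\tau\phi)$, all the discs (7) lie in $\Omega$. In particular,*
$$F(\rho e^{i\phi})=\big(\mu+is\tanh(\tau\phi)\big)\rho e^{i\phi},\qquad|\phi|\le\pi/2, \tag{9}$$
*satisfies (1) on the closed right half-plane.*

*Proof.* Write $z=\mu+iy$. Then $z'=2ir$, where
$$r=\frac{s^2-y^2}{2(L+\mu)}. \tag{10}$$
The centre is $c=\mu+r+iy$. Thus $\operatorname{Re}c-r=\mu$, and (10) gives $|c|=L-r$. $\square$

The map (9) is an analogue of the centred fans of plane plasticity [16].

## 3. Main Results

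We begin with the extension theorem. The idea is to extend the same operator twice, once as a monotone map and once as a Lipschitz map, and to use the second extension to reparametrize the first.

**Theorem 7.** *Let $0<\mu<L$ and $S\in\mathcal S_K(\mu,L)$. Suppose that $0<\alpha\le\mu/2$ and $32\alpha^2\le s^2$. Then EP has a solution with*
$$\mu'=\mu-\alpha,\qquad L'=\frac{s^2}{4\alpha}+\mu+2\alpha. \tag{11}$$

*Proof.* Put $b=s^2/(4\alpha)\ge8\alpha$, $h=\alpha+b$, and $\sigma=s/h=2\sqrt{\alpha b}/(\alpha+b)<1$. By (1), the map $G=(S-\mu I)/h$ is monotone and $\sigma$-Lipschitz on $K$. Let $E$ be a $\sigma$-Lipschitz extension of $G$, and let $R$ be given by Theorem 2(ii). Since $E\circ R$ is a strict contraction, $\Phi=I-E\circ R$ is a bijection of $H$. Define
$$T=\big(2\alpha R+h(I-R)\big)\circ\Phi^{-1}+(\mu-2\alpha)I. \tag{12}$$
For $x\in K$ we have $\Phi(x+Gx)=x$, and so $Tx=\mu x+hGx=Sx$.

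Let $\zeta,\zeta'\in H$, and put
$$U=R\zeta-R\zeta',\qquad W=\zeta-\zeta'-U,\qquad e=ER\zeta-ER\zeta',$$
$$X=\Phi\zeta-\Phi\zeta',\qquad Y=T\Phi\zeta-T\Phi\zeta'.$$
Then $\langle U,W\rangle\ge0$ and $|e|\le\sigma|U|$. Moreover,
$$X=U-e+W,\qquad Y=2\alpha U+hW+(\mu-2\alpha)X. \tag{13}$$
Hence $Y-\mu'X=\alpha(U+e)+bW$. Since $\alpha(\sigma^{-2}-1)=(b-\alpha)^2/(4b)$, we obtain
$$\begin{aligned}
\langle Y-\mu'X,X\rangle&=\alpha(|U|^2-|e|^2)+b|W|^2+h\langle U,W\rangle-(b-\alpha)\langle e,W\rangle\\
&\ge b\Big|W-\frac{b-\alpha}{2b}e\Big|^2\ge0.
\end{aligned}$$
Thus $T$ is $\mu'$-strongly monotone.

For the Lipschitz bound, we use $h\ge2\alpha$, $\langle U,W\rangle\ge0$, and $|U+W|\le|X|+\sigma|U|$ to get
$$\begin{aligned}
|2\alpha U+hW|^2&\le h^2|U+W|^2-(h^2-4\alpha^2)|U|^2\\
&\le(h|X|+s|U|)^2-(h^2-4\alpha^2)|U|^2.
\end{aligned}$$
Here $h^2-4\alpha^2-s^2=h(b-3\alpha)>0$. Maximizing over $|U|$ gives
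$$|2\alpha U+hW|^2\le\frac{(b^2-\alpha^2)(b+3\alpha)}{b-3\alpha}|X|^2\le(b+4\alpha)^2|X|^2.$$
The last inequality is equivalent to $2b^2-7\alpha b-45\alpha^2\ge0$, which holds for $b\ge8\alpha$. Since $\mu\ge2\alpha$, (13) now yields $|Y|\le(b+\mu+2\alpha)|X|$. $\square$

The next theorem shows that $L'$ in (11) cannot in general be lowered by more than $3\alpha$.

**Theorem 8.** *Let $0<\mu<L$ and $\kappa=L/\mu$.*

*(i) On a nondegenerate segment $K$ there is $S\in\mathcal S_K(\mu,L)$ such that every solution of EP satisfies*
$$\mu'<\mu,\qquad L'\ge\frac{s^2}{4(\mu-\mu')}+\mu'. \tag{14}$$
*In particular, $\mathcal E_K(\kappa)\ge\kappa^2$.*

*(ii) Let $K\ne H$ be closed and convex, with more than one point. Then some $S\in\mathcal S_K(\mu,L)$ has no extension in $\mathcal S_H(\mu,L)$, and*
$$\mathcal E_K(\kappa)\ge1+(\kappa^2-1)\tanh^2(\pi\tau/2). \tag{15}$$

*Proof.* (i) We use three collinear points with a transverse displacement, in the spirit of the example in [11]. After translating and scaling, $K=[-e_1,e_1]$, where $e_1,e_2$ are orthonormal. Put $S(te_1)=\mu te_1+s|t|e_2$, which satisfies (1). Apply Lemma 4 to an extension in $\mathcal S_H(\mu',L')$, with equal weights at $\pm e_1$. Then $v=se_2$ and $\varepsilon=\mu-\mu'$, so
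$$s^2\le4(L'-\mu')(\mu-\mu').$$
This proves (14). If $\mu'>0$, then (6) gives $L'/\mu'\ge1+s^2/\mu^2=\kappa^2$.

(ii) Let $p$ be the metric projection onto $K$ of a point outside $K$. The normal cone $N$ of $K$ at $p$ is closed and is neither $\{0\}$ nor $H$. Since $H\setminus\{0\}$ is connected, $N$ has a boundary point $\nu$ of norm one. Choose $\nu_n\notin N$ with $\nu_n\to\nu$, and put $p_n=P_K(p+\nu_n)$. Then $p_n\ne p$ and $\langle\nu_n,p_n-p\rangle\ge0$. With $e=-\nu$, it follows that
$$0\le\langle e,p_n-p\rangle\le|\nu_n-\nu|\,|p_n-p|.$$
For large $n$ we can therefore write $p_n-p=r_n(2e_n+\delta_ne)$, where $r_n>0$, $e_n$ is a unit vector orthogonal to $e$, and $0\le\delta_n\to0$.

Identify $e$ with $1$ and $e_n$ with $i$, and define
$$S_n(p+r_ne_n+\xi+x')=F(\xi)+\mu x',\qquad\operatorname{Re}\xi\ge0,\quad x'\perp e,e_n.$$
By Proposition 6, $S_n$ satisfies (1) on a half-space containing $K$. The points $p$ and $p_n$ and their midpoint correspond to $\xi=-ir_n$, $r_n(i+\delta_n)$, and $r_n\delta_n/2$. Put $y=s\tanh(\pi\tau/2)$. The map $F$ is continuous and positively homogeneous, and $F(\pm i)=\pm i\mu-y$. Hence
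$$m_n:=\frac{\langle S_np_n-S_np,p_n-p\rangle}{|p_n-p|^2}\to\mu,\qquad y_n:=\frac{|S_np_n+S_np-2S_n(\frac{p_n+p}2)|}{|p_n-p|}\to y.$$
By Lemma 4, any extension of $S_n|_K$ in $\mathcal S_H(\mu',L')$ satisfies
$$y_n^2\le4(L'-\mu')(m_n-\mu').$$
For large $n$ this excludes $(\mu',L')=(\mu,L)$. By (6) it also gives $L'/\mu'\ge1+y_n^2/m_n^2$, and (15) follows on letting $n\to\infty$. $\square$

**Corollary 9.** *Let $\kappa\ge3$. Then $\mathcal E_K(\kappa)\le\kappa^2+3$ for every $K$. Moreover, $\mathcal E_K(\kappa)\ge\kappa^2$ for a nondegenerate segment, and $\mathcal E_K(\kappa)\ge0.6\kappa^2$ for every closed convex $K$ other than a point or $H$.*

*Proof.* Take $\alpha=\mu/2$ in Theorem 7. In Theorem 8(ii), $\tau\ge1/\sqrt2$, so $\tanh^2(\pi\tau/2)>0.6$. $\square$

We now turn to extension with unchanged constants.

**Theorem 10.** *Let $-L<\mu<L$ and $y\ge0$. Let $\theta>0$ satisfy*
$$2\theta+\tau^{-1}\sinh(2\tau\theta)\le\pi; \tag{16}$$
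*this holds whenever $\mu\ge0$ and $\theta\le\pi/5$. On three points of a plane $\mathbb C\subset H$, define*
$$S(0)=0,\qquad S(e^{\pm i\theta})=(\mu\pm iy)e^{\pm i\theta}. \tag{17}$$
*Then $S$ has an extension in $\mathcal S_H(\mu,L)$ if and only if*
$$y\le s\tanh(\tau\theta). \tag{18}$$

For comparison, the difference quotients of (17) are $\mu\pm iy$ and $\mu+y\cot\theta$. Thus (1) only requires $y\le\min\{s,(L-\mu)\tan\theta\}$.

*Proof.* The assertion after (16) follows from $\tau\le1$ and $2\pi/5+\sinh(2\pi/5)<3$.

*Sufficiency.* By taking convex combinations with $\mu I$, we may assume equality in (18). Let $r$ be given by (10), and put $c_\pm=\mu+r\pm iy$. By Proposition 6 and convexity, every disc of radius $r$ centred on $[c_-,c_+]$ lies in $\Omega$. We construct a closed curve $z(\phi)$ in four stages.

(a) For $-\theta\le\phi\le\theta$, let $z=\mu+is\tanh(\tau\phi)$. This joins $\mu-iy$ to $\mu+iy$.

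(b) For a time $\pi/2$, let $z'=-2i(z-c_+)$. This ends at $\mu+2r+iy$.

(c) For a time $y/r$, let $z'=-2ir$. This ends at $\mu+2r-iy$.

(d) For a time $\pi/2$, let $z'=-2i(z-c_-)$. This ends at $\mu-iy$.

In stage (a) the discs (7) lie in $\Omega$ by Proposition 6. In the other stages they have radius $r$ and centres on $[c_-,c_+]$. Since $y/r=\tau^{-1}\sinh(2\tau\theta)$, the total time is at most $2\pi$ by (16). Keep $z$ constant for the rest of the period. Lemma 5 gives an extension to $\mathbb C$, and we take its direct sum with $\mu I$ on $\mathbb C^\perp$.

*Necessity.* Let $T$ be an extension. Restricting it to $\mathbb C$ and projecting its values orthogonally onto $\mathbb C$, we may assume that $H=\mathbb C$. Lemma 4 with $\varepsilon=0$ gives $T(te^{\pm i\theta})=tS(e^{\pm i\theta})$ for $0\le t\le1$. Hence the maps
$$T_n(x)=\frac1n\int_0^ne^tT(e^{-t}x)\,dt$$
also extend $S$ and belong to $\mathcal S_{\mathbb C}(\mu,L)$. For $a>0$ they satisfy
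$$|e^aT_n(e^{-a}x)-T_n(x)|\le2aL|x|/n.$$
By the Arzelà–Ascoli theorem, a subsequence converges to a positively homogeneous extension in the same class. Thus there is a periodic Lipschitz curve $z$ in $\Omega$ with $z(\pm\theta)=\mu\pm iy$, whose discs (7) lie in $\Omega$ almost everywhere.

Put $\omega=\mu+is$ and $\beta=\arctan\tau$. The Möbius map
$$M(z)=e^{-i\beta}\,\frac{\omega-z}{z-\bar\omega}$$
sends $\Omega\setminus\{\bar\omega\}$ onto the sector $\Sigma=\{w:|\operatorname{Im}w|\le\tau\operatorname{Re}w\}$. Indeed, it sends the corners $\omega,\bar\omega$ to $0,\infty$, and it sends $[\mu,L]$ onto $\{e^{it}:|t|\le\beta\}$.

In particular, the convex set $\Omega$ has angle $2\beta<\pi$ at each corner. The disc (7) therefore satisfies
$$r\le|c-\bar\omega|\sin\beta\le(r+|z-\bar\omega|)\sin\beta. \tag{19}$$
So $|z'|$ is bounded by a constant times $|z-\bar\omega|$. If $z$ took the value $\bar\omega$, Gronwall's inequality would give $z\equiv\bar\omega$, contrary to $y\ge0$. Hence $z$ avoids $\bar\omega$, and $y<s$.

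Define
$$\xi=(z-\bar\omega)e^{i\phi},\qquad\eta=e^{-i\beta}(\omega-z)e^{i\phi},\qquad w=\frac\eta\xi=P+iQ,\qquad v=\operatorname{Im}\frac{\xi'}\xi,$$
with $P,Q$ real. Then $w=M(z)\in\Sigma$. From (7) and (19), almost everywhere,
$$v\,|z-\bar\omega|^2=|c-\bar\omega|^2-r^2>0.$$
Also $v=1+(\arg(z-\bar\omega))'$. This argument stays in $[-\pi/2,\pi/2]$ and equals $\pi/2$ at $\phi=\pm\theta$. Consequently
$$\int_{-\theta}^{\theta}v\,d\phi=2\theta. \tag{20}$$

For $a\in\mathbb R$, with $z_a\in\Omega$ as in (8), we have
$$a\xi+\xi'=(z_a-\bar\omega)(a+i)e^{i\phi},\qquad a\eta+\eta'=e^{-i\beta}(\omega-z_a)(a+i)e^{i\phi}.$$
It follows that $(a\eta+\eta')\overline{(a\xi+\xi')}\in\Sigma$. Choose $a$ so that $a+\xi'/\xi=v(\tau+i)$, and divide by $v|\xi|^2$. This gives
$$v(1+\tau^2)w+(\tau-i)w'\in\Sigma.$$
Apply the functional $\tau\operatorname{Re}-\operatorname{Im}$, which is nonnegative on $\Sigma$. The terms containing $Q'$ cancel, and we obtain
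$$P'\ge-v(\tau P-Q)\ge-2\tau vP. \tag{21}$$
By (20) and (21), $P(\theta)\ge e^{-4\tau\theta}P(-\theta)$. On the other hand,
$$P(\pm\theta)=\Big(\frac{s-y}{s+y}\Big)^{\pm1}\cos\beta.$$
Therefore $(s+y)/(s-y)\le e^{2\tau\theta}$, which is (18). $\square$

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by real polynomial inequalities. By the Tarski–Seidenberg theorem [18], allowing quantifiers over finitely many auxiliary real variables gives no further sets. In particular, any finite system of matrix inequalities in the data or their Gram matrix, with polynomial entries and possibly auxiliary variables, defines a semialgebraic set.

**Corollary 11.** *Let $-L<\mu<L$, $d\ge2$, and $n\ge3$. The set*
$$\big\{(x_j,Tx_j)_{j=1}^n:\ x_j\in\mathbb R^d,\ T\in\mathcal S_{\mathbb R^d}(\mu,L)\big\} \tag{22}$$
*is not semialgebraic. In particular, for each $m$ there are three-point data that can be extended, preserving (1), to any $m$ further points, but not to $\mathbb R^d$.*

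*Proof.* Use the data (17). If $n>3$, add the points $e^{i\theta}/j$ with values $S(e^{i\theta})/j$ for $2\le j\le n-2$. This does not change the criterion (18), because the extension constructed above is positively homogeneous.

Suppose that (22) is semialgebraic. Then $t\mapsto s\tanh(\tau\arctan t)$ is a semialgebraic function on some interval $(0,t_0)$, and so is $t\mapsto e^{2\tau\arctan t}$. Hence some nonzero polynomial $\Pi$ satisfies
$$\Pi(\tan\theta,e^{2\tau\theta})=0$$
for small $\theta>0$. By meromorphic continuation, this holds wherever $\tan\theta$ is defined. Replacing $\theta$ by $\theta+k\pi$, $k\in\mathbb Z$, shows that $\Pi(t,\cdot)$ has infinitely many roots for every real $t$. Thus $\Pi=0$, a contradiction.

Finally, extendability to any $m$ further points is a necessary condition, and it is semialgebraic. It therefore cannot be sufficient. $\square$

Corollary 11 also applies to operators that are $\mu$-strongly monotone and $\gamma$-inverse strongly monotone, where $\mu,\gamma>0$ and $\mu\gamma<1$. Subtracting $I/(2\gamma)$ turns this class into $\mathcal S_H(\mu-\frac1{2\gamma},\frac1{2\gamma})$.

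For large data sets there is a second obstruction, which also rules out efficient approximate tests unless P = NP. The encoding of subset sums by complementary vectors below follows the approach of [17] to linear complementarity.

**Theorem 12.** *Consider maps $S:K\to\mathbb Q^d$ on finite sets $K\subset\mathbb Q^d$, written in binary, with $d$ part of the input.*

*(i) Fix rationals $0\le\mu<L$. Among maps in $\mathcal S_K(\mu,L)$, it is NP-hard to distinguish those with an extension in $\mathcal S_{\mathbb R^d}(\mu,L)$ from those with no continuous $\mu$-strongly monotone extension to $\mathbb R^d$. Deciding whether an extension in $\mathcal S_{\mathbb R^d}(\mu,L)$ exists is co-NP-hard.*

*(ii) Fix $0<\delta<1$, and let an integer $\kappa\ge2$, written in binary, be part of the input. Among maps in $\mathcal S_K(1,\kappa)$, it is NP-hard to distinguish those with an extension in $\mathcal S_{\mathbb R^d}(1,\kappa)$ from those whose extensions all have condition number at least $\kappa^{2-\delta}$.*

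*Proof.* Given positive integers $k_1,\dots,k_n,k$, it is NP-complete to decide whether $\sum_{j\in I_0}k_j=k$ for some set $I_0$ [19]. Define an integer matrix $G$ by
$$(Gp)_i=kp_i-\sum_jk_jp_j.$$
Such an $I_0$ exists if and only if
$$\text{there is }p\ne0\text{ with }p_i(Gp)_i=0\text{ for all }i. \tag{23}$$
Indeed, the indicator vector of $I_0$ satisfies (23). Conversely, a vector as in (23) is constant on its support, and this support serves as $I_0$.

For $\zeta=(p,q,p',q',r)\in(\mathbb R^n)^5$, define linear maps into $\mathbb R^{3n}$ by
$$\begin{aligned}
X\zeta&=(p-p'+r,\ \ q+q'-G^{\mathsf T}r,\ \ q-Gp+r-Gr),\\
Y\zeta&=(G^{\mathsf T}r-q,\ \ -p',\ \ r).
\end{aligned}$$
Expanding the inner product gives
$$\langle X\zeta,Y\zeta\rangle=|r|^2-\langle p,q\rangle-\langle p',q'\rangle. \tag{24}$$
Let $D$ be $3n$ times the largest absolute value of an entry of $X$ or $Y$, and put $\Lambda=D^{3n}$. Let $Z$ consist of $0$ and the $4n$ coordinate vectors with $r=0$. The points $X\zeta$, $\zeta\in Z$, are distinct integer vectors. We put $K=X(Z)$ and
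$$S(X\zeta)=\mu X\zeta+\frac{L-\mu}{\Lambda}\,Y\zeta,\qquad\zeta\in Z. \tag{25}$$
By (24) and the bound $|Y\zeta|\le1$ on $Z$, we have $S\in\mathcal S_K(\mu,L)$.

*Suppose first that no $I_0$ exists.* Consider the closed cone
$$\mathcal D=\{\zeta:p_iq_i\le0,\ p_i'q_i'\le0\text{ for all }i\}.$$
The form (24) is nonnegative on $\mathcal D$. If $\zeta\in\mathcal D$ and $X\zeta=0$, then (24) gives $r=0$ and $p_iq_i=0$ for all $i$. Also $q=Gp$, $p'=p$, and $q'=-q$. Since (23) fails, $\zeta=0$. By compactness, $|X\zeta|\ge c|\zeta|$ on $\mathcal D$ for some $c>0$.

Define $\Psi(u,u',r)=(u_+,u_-,u'_+,u'_-,r)$, where $u=u_+-u_-$ is the decomposition into positive and negative parts. Differences of values of $\Psi$ lie in $\mathcal D$, so $X\Psi:\mathbb R^{3n}\to\mathbb R^{3n}$ is a bi-Lipschitz embedding. Its image is closed, and it is open by invariance of domain. Hence $X\Psi$ is onto, and $A=Y\Psi\circ(X\Psi)^{-1}$ is continuous and monotone on $\mathbb R^{3n}$.

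On each of finitely many polyhedral cones covering $\mathbb R^{3n}$, we have $A=Y_0X_0^{-1}$. Here $X_0,Y_0$ are $3n\times3n$ submatrices of $X,Y$, and $X_0$ is invertible because the corresponding coordinate subspace lies in $\mathcal D$. Both have norm at most $D$, and $|\det X_0|\ge1$. Thus $\|X_0^{-1}\|\le D^{3n-1}$, and $A$ is $\Lambda$-Lipschitz. Therefore $\mu I+(L-\mu)A/\Lambda$ extends $S$ and belongs to $\mathcal S_{\mathbb R^{3n}}(\mu,L)$.

*Suppose next that $I_0$ exists.* Let $p$ be its indicator vector, and put $\zeta_0=(p,Gp,p,-Gp,0)$. Then
$$X\zeta_0=0,\qquad|Y\zeta_0|\ge1,\qquad\|\zeta_0\|_1\le2nk.$$
Let $\Delta$ be the simplex whose vertices are $0$, the coordinate vectors for $p_i,p_i'$ with $i\in I_0$, and those for $q_i,q_i'$ with $i\notin I_0$. Its linear span contains $\zeta_0$, and (24) vanishes on this span. If $\bar\zeta$ is its barycentre and $t=1/(2nk(2n+1))$, then $\bar\zeta+t\zeta_0\in\Delta$.

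The points $\bar\zeta$ and $\bar\zeta+t\zeta_0$ give two convex combinations of points of $K$, both equal to $X\bar\zeta$. The corresponding averages of $S$ are at distance at least $(L-\mu)t/\Lambda$. For a continuous $\mu$-strongly monotone extension $T$, Lemma 4 applies to both combinations with $\varepsilon=0$. Both averages would then equal $T(X\bar\zeta)$, a contradiction. The construction takes polynomial time, so (i) is proved.

For (ii), take $\mu=1$ and $L=\kappa$. Suppose that $I_0$ exists and that $T\in\mathcal S_{\mathbb R^{3n}}(\mu',L')$ extends $S$, with $\mu'>0$. Then $\mu'\le1$. The points of $K$ have norm at most $D$, so for both combinations Lemma 4 applies with $\varepsilon\le(1-\mu')D^2$. By (6),
$$\frac{(\kappa-1)t}{\Lambda}\le4D\sqrt{(L'-\mu')(1-\mu')}\le2D\sqrt{L'/\mu'}.$$
The integer $N=4D\Lambda/t$ does not depend on $\kappa$ and has polynomial length. With $\kappa=N^{\lceil2/\delta\rceil}$, we obtain $L'/\mu'\ge\kappa^2/N^2\ge\kappa^{2-\delta}$. $\square$

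Finally, let $B$ be a 2-uniformly convex and 2-uniformly smooth Banach space, as in [1]. Its duality mapping $J:B\to B^*$ is $m$-strongly monotone and $C$-Lipschitz for some $m,C>0$; see [1, 20]. For maps into $B^*$, we read (1) with the duality pairing and the norms of $B$ and $B^*$.

**Corollary 13.** *Let $B$ be as above, with $\dim B\ge2$, and put $\varrho=C/m$. Let $\mu>0$ and $\kappa=L/\mu\ge3$. Every $\mu$-strongly monotone, $L$-Lipschitz map from a subset of $B$ to $B^*$ has an extension to $B$ with condition number at most $\varrho(\varrho^2\kappa^2+3)$. For some such map on a segment, every extension has condition number at least $(\kappa-1)^2/4$.*

*Proof.* We use the standard linearization by an invariant mean [21]. Let $\mathcal M$ be an invariant mean on the additive group $B$, and put
$$g(x,y)=\mathcal M_z\langle J(z+x)-Jz,y\rangle.$$
This form is additive in $x$, linear in $y$, and bounded by $C\|x\|\|y\|$, so it is bilinear. Thus $|x|^2=g(x,x)/m$ defines a Hilbert norm with $\|x\|^2\le|x|^2\le\varrho\|x\|^2$. In this norm the given map has constants $\mu/\varrho$ and $L$. Theorem 7 gives an extension with condition number at most $\varrho^2\kappa^2+3$. Returning to the original norm costs at most a factor $\varrho$.

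For the lower bound, Auerbach's lemma and the Hahn–Banach theorem give unit vectors $e_1,e_2$ with biorthogonal functionals $e_1^*,e_2^*$ of norm one. Put
$$S(te_1)=\mu te_1^*+(L-\mu)|t|e_2^*,\qquad|t|\le1.$$
Let $T$ be an extension with constants $\mu'>0$ and $L'$; then $\mu'\le\mu$. Averaging the monotonicity inequalities between $te_2$ and $\pm e_1$ gives
$$0\le\mu-(L-\mu)t+L't^2,\qquad t>0.$$
Hence $L'\ge(L-\mu)^2/(4\mu)$, and the bound follows. $\square$

*Remark 14.* We have not determined the exact value of $\sup_K\mathcal E_K(\kappa)$ within $[\kappa^2,\kappa^2+3]$. Corollary 13 concerns ordinary strong monotonicity. It makes no assertion about the $J$-strong monotonicity of [1] outside Hilbert spaces.
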